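# The Noisy Distance of DNF Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether attribute noise shrinks the distance between two simple concepts by a bounded factor, however close the concepts are. Fix a noise rate in $(0,1/2)$. For decision trees the factor is polynomial in the size of the trees. For DNF it is not, and we find the rate at which it grows. At accuracy $\epsilon=2^{-L}$, the noisy distance of DNF formulas with a sufficiently large polynomial number of terms in $L$ is $\epsilon\cdot\exp(-\tilde\Theta(L^{1/4}))$. The same bounds show that learning polynomial-size CNF from noisy satisfying assignments takes $\exp(\tilde\Theta(n^{1/4}))$ examples, while polynomially many suffice for DNF. We also construct two different linear-size DNF formulas whose Fourier coefficients agree exactly up to degree $\tilde\Omega(n^{1/3})$. This degree is optimal up to logarithmic factors.

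## 1 Introduction

Random attribute noise entered learning theory through the work of Shackelford and Volper [26] and Goldman and Sloan [15]. For the uniform distribution, Bshouty, Jackson, and Tamon [5] identified a quantity that governs it. Their *noisy distance* $\Delta(f,g)$ is the statistical distance between a noisy example of $f$ and a noisy example of $g$. Its minimum $\Delta^\epsilon(C)$, over pairs in a class $C$ at distance more than $\epsilon$, yields a sample complexity lower bound of $\Omega(1/\Delta^\epsilon(C))$.

Noise cannot increase distances, so $\Delta(f,g)\le\Pr[f\ne g]$. In this paper we ask whether the two are proportional, up to a factor polynomial in the size of the concepts. Throughout, each attribute is flipped independently with a known constant probability $p<1/2$.

Two earlier results bear on the question. Following Lovett and Zhang [21], De, Saks, and Tang [12] obtained a bound that implies proportionality for functions with few satisfying assignments. For $s$-term DNF, results of Kalai, Samorodnitsky, and Teng [19] and Feldman [14] show that formulas at distance $\epsilon$ differ by $\Omega(\epsilon/s)$ in a Fourier coefficient of degree $O(\log(s/\epsilon))$. This gives $\Delta^\epsilon\ge(\epsilon/s)^{c}$, with an exponent $c$ that tends to infinity as $p$ approaches $1/2$.

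We show that the exponent of $\epsilon$ is $1$ for every $p$, and that proportionality nevertheless fails. With $L=\log_2(1/\epsilon)$, the class of $s$-term DNF satisfies
$$\epsilon\cdot\exp\big(-O(L^{1/4}\log(sL))\big)\;\le\;\Delta^\epsilon\;\le\;\epsilon\cdot\exp\big(-\tilde\Omega(L^{1/4})\big),$$
where the second inequality requires $n\ge 2L$ and $s$ at least a fixed power of $L$ (Theorems 5 and 9). For decision trees, an adaptation of [12] shows that proportionality does hold (Theorem 11).

Our construction also has a noise-free consequence. By the Chow–Bruck argument [4, 8] and the degree bound of Klivans and Servedio [20], a polynomial-size DNF is determined by its Fourier coefficients of degree $\tilde O(n^{1/3})$. Since logarithmic degree determines it approximately, one might expect far fewer levels to separate it from *other small DNF formulas*. We show that $\tilde\Omega(n^{1/3})$ levels are needed (Theorem 6).

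We then apply these bounds to learning from satisfying assignments [10] when the assignments are noisy. This is noisy population recovery for a population described by a formula. For unrestricted populations, estimating a single probability to small constant accuracy already takes $\exp(\Theta(n^{1/3}))$ samples [11, 24]. We show that recovering the whole distribution takes $\exp(\tilde\Theta(n^{1/4}))$ samples for CNF and polynomially many for DNF.

Our upper bounds count examples and make no claim about running time. The new bounds on $\Delta^\epsilon$ for DNF concern accuracies well below $1/s$. They place its PAC sample complexity between roughly $\epsilon^{-1}$ and $\epsilon^{-2}$ and do not determine it.

The closest earlier work to our lower bounds is on bounded indistinguishability. Bogdanov, Ishai, Viola, and Williamson [2] gave distributions with equal low-order marginals that small circuits tell apart, and Bogdanov et al. [1] studied such distributions with simple samplers. We need distributions that are *uniform on the solutions of a CNF*, so the sampler's private randomness has to appear among the attributes. We conceal it by secret-sharing wires, as Ishai, Sahai, and Wagner [16] do, and by using Tseitin constraints on expanders [28]. Our upper bound combines the filter of [21], the elimination of long terms by restriction [20], and the complex-analytic method of [3, 11, 24]. Choosing the restriction according to the distribution is what improves the exponent from $1/3$ to $1/4$.

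## 2 Definitions and Notation

We identify $f:\{0,1\}^n\to\{-1,+1\}$ with the set on which it equals $+1$. This set has indicator $1_f$ and, if nonempty, uniform distribution $U_f$. We write $\mathrm{dist}(f,g)=\Pr[f\neq g]$ under the uniform distribution. The Hamming weight of $x$ is $|x|$, its restriction to $I$ is $x_I$, and $x^S=\prod_{i\in S}x_i$.

Fix $p\in(0,1/2)$ and let $\rho=1-2p$. Constants may depend on $p$, and a tilde hides factors polylogarithmic in the argument. We assume $n,s\ge2$. A *$p$-noisy copy* of $x$ is $x\oplus a$, where the bits of $a$ are independent and equal $1$ with probability $p$. For $\psi:\{0,1\}^n\to\mathbb R$, let
$$\|\psi\|=\sum_x|\psi(x)|,\qquad \psi(E)=\sum_{x\in E}\psi(x),\qquad N\psi(x)=\mathbf E_a[\psi(x\oplus a)].$$
The statistical distance between distributions $P$ and $Q$ is $\|P-Q\|/2$.

**Definition 1** ([5]) *The* noisy distance *of $f$ and $g$ is*
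$$\Delta(f,g)=\tfrac12\mathbf E_x\big|\mathbf E_a[f(x\oplus a)-g(x\oplus a)]\big|=2^{-n}\|N(1_f-1_g)\|.$$
*For a class $C$, let $\Delta^\epsilon(C)$ be its minimum over $f,g\in C$ with $\mathrm{dist}(f,g)>\epsilon$.*

**Definition 2** *An algorithm* learns $C$ from noisy satisfying assignments *with accuracy $\eta$ if, for every satisfiable $f\in C$, given independent draws from $NU_f$, it outputs with probability $2/3$ a distribution within statistical distance $\eta$ of $U_f$.*

We use the standard bound for hypothesis selection [13]. Given $O(\gamma^{-2}\log H)$ draws from one of $H$ known distributions, one can select with probability $2/3$ a member of the family at statistical distance less than $\gamma$ from it. There are $2^{O(sn)}$ formulas with $s$ terms or clauses.

## 3 From Distributions to Formulas

We first show how a CNF can impose a chosen distribution on some of its variables, while its other variables reveal almost nothing further.

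Consider an equation $t_1+\dots+t_h=0$ over a finite abelian group. Take a multigraph on $[h]$, of degree bounded by an absolute constant, in which every set $X$ of at most $h/2$ vertices has at least $|X|$ edges leaving it. Such graphs are obtained from expanders by repeating edges. Orient the edges arbitrarily. A *flow for $t$* assigns group elements to the edges so that outflow minus inflow at each vertex $v$ equals $t_v$.

**Lemma 1** *Flows for $t$ exist exactly when $\sum_v t_v=0$, and their number is then independent of $t$. For each edge set $J$ there is a set $X$ of at most $2|J|$ vertices such that the law on $J$ of a uniformly random flow for $t$ depends only on $t_X$.*

**Proof** The graph is connected, so any zero-sum demand can be routed on a spanning tree. The flows for $t$ form a coset of the flows for $0$.

Delete $J$, and let $X$ be the union of the components with at most $h/2$ vertices. Expansion gives $|X|\le2|J|$, and at most one component lies outside $X$. If zero-sum vectors $t$ and $t'$ agree on $X$, then $t'-t$ can be routed inside that component. Adding this routing is a bijection from flows for $t$ to flows for $t'$, and it changes nothing on $J$. □

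Let $x$ consist of $b$ blocks of $m\ge2$ bits, and let $w(x)$ be the vector of block weights.

**Lemma 2** *There is an absolute constant $c_0$ with the following property. Let $V(w,u)$ be a Boolean circuit with $S$ inputs and gates in total, reading $w$ in binary, and let $\nu(x)=\#\{u:V(w(x),u)=1\}$. For each $d\ge1$ there is a 3-CNF $F(x,z)$ with $O((bm+Sd^2)\log^2m)$ variables and clauses such that:*

*(i) the number of $z$ satisfying $F(x,z)$ is $\kappa\nu(x)$, where $\kappa>0$ does not depend on $x$;*

*(ii) for each set $J$ of at most $d$ variables of $z$ there is a set $I$ of at most $c_0d$ variables of $x$ such that, when $\nu(x)>0$ and $z$ is a uniform solution of $F(x,\cdot)$, the law of $z_J$ depends only on $x_I$.*

**Proof** Assume that $V$ consists of NAND gates. Work modulo $2^\ell$, where $\ell=\lceil\log_2(m+1)\rceil$. For each input or gate $\alpha$, introduce $K=c_0d+1$ ring elements, called its shares, and write $\bar\alpha$ for their sum. Impose the following equations:

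- $\bar\alpha^2=\bar\alpha$ for every $\alpha$, which forces $\bar\alpha\in\{0,1\}$;
- $\bar\gamma=1-\bar\alpha\bar\beta$ for a gate $\gamma$ with inputs $\alpha,\beta$, and $\bar\gamma=1$ for the output gate;
- $\sum_jx_{ij}=\sum_{l<\ell}2^l\bar\alpha_{il}$ for each block $i$, where the inputs $\alpha_{il}$ carry the bits of $w_i$.

Given $x$, a solution consists of an accepted $u$ and an arbitrary sharing of the resulting wire values. The number of solutions is therefore proportional to $\nu(x)$. In a uniform solution, any $K-1$ shares are uniform and independent, whatever $x$ is.

When expanded, the equations contain $O(bm+SK^2)$ monomials, each involving at most two shares or bits of $x$. Replace each equation by the flow constraints of Lemma 1, with one vertex per monomial and fresh edge variables. Each vertex constraint is checked by a circuit of size $O(\ell^2)$. Add a variable for each gate of these circuits, and write the checks as a 3-CNF $F$. The string $z$ lists the bits of the shares, the bits of the edge values, and these gate variables. Lemma 1 gives (i).

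In a solution, each bit of $z$ is a fixed function of at most $c_1$ edge values, shares, and bits of $x$, for an absolute constant $c_1$. Given $x$ and all the shares, the flows of different equations are independent and uniform. By Lemma 1, the conditional law of $z_J$ then depends on a fixed set of at most $5c_1d$ shares and bits of $x$. Take $c_0=5c_1$. The shares in this set are jointly uniform given $x$, and averaging over them proves (ii). □

## 4 Sample Complexity Lower Bounds

The plan is to find two distributions on $x$ that look alike under noise, one having an all-zero block on the left and the other on the right. Lemma 2 turns their sum into a formula, and long clauses then separate the two parts.

We begin with one block. The use of square weights follows Špalek [27], and the later amplification by products is in the spirit of Bun and Thaler [7].

**Lemma 3** *There is an integer constant $A$ such that, for large $k$ and $m=Ak^3$, there are symmetric distributions $\mu_0,\mu_1$ on $\{0,1\}^m$ with disjoint supports for which:*

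*(i) $\mu_1(0)\ge1/(2\ln k)$;*

*(ii) $\mathbf E[e^{|x|/(12k)}]\le2k$ under both;*

*(iii) if $|I|\le k/2$ and $y$ is a $p$-noisy copy of $x$, then the two laws of $(y,x_I)$ have statistical distance $O(2^{-k})$.*

**Proof** For $0\le j\le k$ put
$$a_j=\frac1{2j+1}\binom{2k+1}{k-j},\qquad a_*=\sum_j(-1)^ja_j,\qquad Z=\sum_{j\text{ even}}a_j.$$
Give the weight $(2j+1)^2$ probability $a_j/Z$ under $\mu_0$ if $j$ is even, and under $\mu_1$ if $j$ is odd. Give the weight $0$ probability $a_*/Z$ under $\mu_1$. The $a_j$ decrease, so $a_*\ge a_0-a_1\ge2a_0/3$. Also $a_0\le Z\le a_0\ln k$ for large $k$. This proves (i).

For (ii), note that
$$\frac{a_j}Z\le\prod_{i=1}^j\frac{k+1-i}{k+1+i}\le e^{-j(j+1)/(2k+1)}.$$
Since $(2j+1)^2=4j(j+1)+1$, each weight contributes at most $e^{1/(12k)}$ to the expectation.

Next let $P$ be a univariate polynomial of degree at most $k$. The polynomial $(P(T^2)-P(0))/T$ has degree less than $2k+1$, so its $(2k+1)$-st difference over the odd integers in $[-2k-1,2k+1]$ vanishes. Pairing $T$ with $-T$ gives
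$$\sum_j(-1)^ja_j\big(P((2j+1)^2)-P(0)\big)=0.$$
By symmetrization, $\mu_0$ and $\mu_1$ have the same expectation on every polynomial in $x$ of degree at most $k$.

For (iii) we may discard $y_I$, which can be generated from $x_I$. For $\tau\in\{0,1\}^I$ and a $j$-set $S$ disjoint from $I$, let
$$c_{\tau,j}=\sum_{x:\,x_I=\tau}(\mu_1-\mu_0)(x)\,x^S.$$
By symmetry this does not depend on the choice of $S$. It vanishes for $j\le k/2$. All weights are at most $9k^2$, so $\sum_\tau|c_{\tau,j}|\le2(9k^2/m)^j$.

Relative to the law of a noisy copy of $0$, a noisy copy of $x$ has density $\prod_{i\notin I}(1+x_i\xi_i)$ on the coordinates outside $I$. Under the reference law the $\xi_i$ are independent, with mean $0$ and variance $v=\rho^2/(p(1-p))$. Expand the product, and bound the $L_1$ norm of each degree by its $L_2$ norm. Twice the statistical distance is at most
$$\sum_{j>k/2}\sum_\tau|c_{\tau,j}|\sqrt{\binom mj v^j}\;\le\;2\sum_{j>k/2}\Big(\frac{81evk^4}{mj}\Big)^{j/2}\;\le\;2\sum_{j>k/2}4^{-j},$$
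once $A$ is large enough. □

**Theorem 4** *For large $k$ there are disjoint satisfiable CNF formulas $f,g$, with $\tilde O(k^4)$ variables and $k^{O(1)}$ clauses, such that $|f|=|g|$ and $\|N(U_f-U_g)\|\le2^{-\Omega(k)}$. In particular, $\Delta(f,g)\le2^{-\Omega(k)}\mathrm{dist}(f,g)$.*

**Proof** Let $t=\lceil2k\ln k\rceil$. On $2t$ blocks define the product distributions $P=\mu_1^t\times\mu_0^t$ and $Q=\mu_0^t\times\mu_1^t$, which have disjoint supports. Call $x$ *good* if it has an all-zero block and
$$|x|\le W:=12k(2t\ln(2k)+k).$$
By Lemma 3(i), (ii) and Markov's inequality, $x$ is good with probability at least $1-2e^{-k}$ under each distribution. On good strings, every nonzero value of $P+Q$ is at least $2^{-O(kt)}m^{-W}\ge2^{k-B}$, for an integer $B=\tilde O(k^2)$.

Let $V(w(x),u)$, for $u\in\{1,\dots,2^B\}$, accept when $x$ is good and $u\le2^B(P+Q)(x)$. Both conditions depend only on $w(x)$ and $u$.

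We claim that $V$ has size $\tilde O(k^2)$. It first checks goodness and membership in the support of $P+Q$. After that, $(P+Q)(x)$ is a quotient of two products of integers. Block $i$ contributes $O(k+w_i)$ factors of $O(\log k)$ bits through binomial coefficients. It also contributes $O(1)$ hardwired factors of $O(k\log k)$ bits through $a_*$ and $Z$. The total length is $\tilde O(k^2)$. Product trees with fast multiplication [25] decide the inequality in time $\tilde O(k^2)$ on a multitape Turing machine. A machine running in time $T$ has circuits of size $O(T\log T)$ [23], which proves the claim.

Apply Lemma 2 with $d=\lfloor k/(2c_0)\rfloor$. The formula has $n_1=\tilde O(k^4)$ variables. Replace each variable of $z$ by the parity of $r$ fresh variables, where $r=O(\log k)$ satisfies $\rho^r\le1/(2n_1)$. Each clause becomes at most $8^r$ clauses. Call the result $F'$, and set
$$f=F'\wedge(\text{each of the last $t$ blocks is nonzero}),$$
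$$g=F'\wedge(\text{each of the first $t$ blocks is nonzero}).$$
A good string in the support of $P$ meets the extra clauses of $f$ and violates those of $g$. The reverse holds for $Q$. Thus $f$ and $g$ are disjoint, and $|f|=|g|$ by symmetry and Lemma 2(i). Under $U_f$, the law of $x$ is proportional to $\lfloor2^BP(x)\rfloor$ on good strings, so it is within $O(2^{-k})$ of $P$. The same holds for $U_g$ and $Q$.

Consider a noisy copy of a uniform $r$-bit string of given parity. Its law is a mixture: with probability $\rho^r$ it is a uniform string of that parity, and otherwise it is completely uniform. Hence a noisy satisfying assignment can be generated from a noisy copy $y$ of $x$ together with $z_J$, where $J$ contains each variable independently with probability $\rho^r$. We have $\Pr[|J|>d]\le(n_1\rho^r)^{d+1}\le2^{-d}$.

For fixed $J$ with $|J|\le d$, Lemma 2(ii) generates $z_J$ from some $x_I$ with $|I|\le k/2$, by the same rule for $f$ and for $g$. Applying Lemma 3(iii) to one block at a time gives
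$$\|N(U_f-U_g)\|=O(2^{-d}+t2^{-k}).\qquad\square$$

**Theorem 5** *There is a constant $c$ such that the following hold.*

*(a) If $L=\log_2(1/\epsilon)$ is large, $s\ge L^c$, and $n\ge2L$, then $s$-term DNF has $\Delta^\epsilon\le\epsilon\exp(-\tilde\Omega(L^{1/4}))$.*

*(b) Learning CNF with $n^c$ clauses from noisy satisfying assignments, with accuracy $1/3$, requires $\exp(\tilde\Omega(n^{1/4}))$ examples.*

**Proof** For (a), apply Theorem 4 with $k=\tilde\Omega(L^{1/4})$ chosen so that at most $L$ variables are used. Then $\mathrm{dist}(f,g)\ge2\epsilon$. Conjoining both formulas with a fresh variable halves both $\mathrm{dist}$ and $\Delta$. After at most $L$ such steps the distance lies in $(\epsilon,2\epsilon]$. Now negate both formulas.

For (b), take $k=\tilde\Omega(n^{1/4})$. Since $U_f$ and $U_g$ have disjoint supports, a learner distinguishes $NU_f$ from $NU_g$ with constant advantage. This takes $2^{\Omega(k)}$ draws. □

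### 4.1 Formulas with the Same Low-Degree Spectrum

As $\rho\to0$, the order of vanishing of $\Delta(f,g)$ is the lowest degree at which the Fourier coefficients of $f$ and $g$ differ. We now determine how high this degree can be.

We use the block weights $(r-i)^2$ of Minsky and Papert [22]. Rounding is no longer acceptable, so we add blocks that make the multiset of weights, and hence the number of strings, independent of $r$.

**Theorem 6** *For large $n$ there are two different functions of $n$ variables, each a DNF with at most $n$ terms, whose Fourier coefficients agree up to degree $\tilde\Omega(n^{1/3})$.*

**Proof** Take blocks $0,\dots,2k$ of $m=k^2$ bits. The string $u$ encodes a vector $u'\in\{0,1\}^k$ and integers $j_0,\dots,j_{2k}$, with a unique encoding for each such list. Write $r=|u'|$. The circuit $V$ checks that:

- $(j_0,\dots,j_{2k})$ is a permutation of $-k,\dots,k$;
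- $j_i=r-i$ for $0\le i\le k$;
- $w_i=j_i^2$ for all $i$.

With a sorting network, $V$ has size $\tilde O(k)$. Lemma 2 with $d=\lfloor(k-1)/(2c_0+2)\rfloor$ gives a formula $F$ with $\tilde O(k^3)$ variables and clauses.

Every $u$ passing the first two checks is accepted with the same number $\prod_{j=-k}^k\binom m{j^2}$ of strings $x$. So under $U_F$ the string $x$ can be generated as follows. Draw $r$ from $\mathrm{Bin}(k,1/2)$, which fixes $j_0,\dots,j_k$. Order the other $k$ integers uniformly. Then draw independent uniform blocks of weights $j_i^2$.

Block $r$ is the only all-zero block. Let $f$ be $F$ together with clauses saying that the odd-numbered blocks are nonzero, and define $g$ likewise with the even-numbered blocks. Then $1_f-1_g$ equals $(-1)^r$ on $F$ and vanishes elsewhere.

Let $\chi$ be a parity of at most $d$ variables. By Lemma 2(ii), $\mathbf E[\chi\mid x]$ agrees with a polynomial in $x$ of degree at most $D=(c_0+1)d$. Averaging within blocks gives a polynomial of degree at most $D$ in the weights, and hence of degree at most $2D$ in the $j_i$.

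Averaging over the order of the last $k$ integers makes this polynomial symmetric in them. It can then be written in terms of $j_0,\dots,j_k$ and the power sums of the last $k$ integers, with total degree at most $2D$ when the $l$-th power sum counts as degree $l$. That power sum equals
$$\sum_{j=-k}^kj^l-\sum_{i=0}^k(r-i)^l,$$
which has degree at most $l$ in $r$. Thus $\mathbf E[\chi\mid r]$ is a polynomial in $r$ of degree at most $2D<k$, and
$$\mathbf E_{U_F}[(-1)^r\chi]=2^{-k}\sum_r(-1)^r\binom kr\mathbf E[\chi\mid r]=0.$$
So $f$ and $g$ have the same coefficient at $\chi$. Negate both formulas, choose $k=\tilde\Omega(n^{1/3})$, and pad with irrelevant variables. □

The degree is optimal up to logarithmic factors. For an $s$-term DNF $f$ there is a polynomial $R$ of degree $O(n^{1/3}\log s)$ with $fR>0$ everywhere [20]. If $g$ has the same coefficients as $f$ up to that degree, then $\mathbf E[(f-g)R]=0$. Every summand is nonnegative, so $g=f$.

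## 5 Upper Bounds

To bound $\|N\psi\|$ from below, we exhibit a statistic that correlates with $\psi$ and can be estimated from noisy data.

Define $q\in(p,1/2)$ by $((1-q)/q)^2=(1-p)/p$, and let $\sigma=1-2q$. A *test of cost $c$* is a function $\varphi(x)=\mathbf E[u(y)]$, where $y$ is a $q$-noisy copy of $x$ and $u$ is complex-valued with $|u|\le c$. Costs add under sums, and they multiply for tests on disjoint sets of variables.

Since $\mathbf E[(-1)^{y_j}]=\sigma(-1)^{x_j}$, the indicator of a literal is a test of cost $1/\sigma$. For the same reason,
$$e^{i\vartheta x_j}=e^{i\vartheta/2}\big(\cos(\vartheta/2)-i(-1)^{x_j}\sin(\vartheta/2)\big)$$
is a test of cost $\exp(\vartheta^2/(8\sigma^2))$.

The next lemma rests on the known simulation of private channels by randomized response [18].

**Lemma 7** *If $\varphi_1,\varphi_2$ are tests of costs $c_1,c_2$, then $|\sum_x\psi(x)\varphi_1(x)\varphi_2(x)|\le c_1c_2\|N\psi\|$.*

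**Proof** Let $W_b$ be the law of two independent $q$-noisy copies of the bit $b$. By the choice of $q$,
$$K_b=\big((1-p)W_b-pW_{1-b}\big)/\rho$$
is a probability distribution, and $(1-p)K_b+pK_{1-b}=W_b$. Applying $K$ to each bit of a $p$-noisy copy $y$ of $x$ therefore yields two independent $q$-noisy copies $y',y''$. The sum in question equals $\sum_yN\psi(y)\,\mathbf E[u_1(y')u_2(y'')\mid y]$. □

**Theorem 8** *Let $f$ be an $s$-term DNF and let $L\ge2$. Suppose that $\psi\ge0$ on $f$, that $\psi\le0$ elsewhere, that $\|\psi\|=1$, and that $|\psi|\le2^{L-n}$ everywhere. Then*
$$\|N\psi\|\ge\exp\big(-O(L^{1/4}\log(sL))\big).$$

**Proof** Write $\psi=P-Q$ with $P,Q\ge0$ supported on $f$ and off $f$, respectively. If $\|Q\|<1/3$, then $\|N\psi\|\ge|\sum_x\psi(x)|\ge1/3$. So assume $\|Q\|\ge1/3$. For a large constant $A$, put
$$\lambda=\ln(sL),\qquad m=\lceil AL^{3/4}\lambda\rceil,\qquad r=\lfloor L^{1/4}/\lambda\rfloor,\qquad\beta=e^{-\sigma^2m/8}.$$

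*Step 1: confining the long terms to few variables.* Given a set $Y$ of variables, call a term *wide* if it has at least $m$ literals outside $Y$, and *narrow* otherwise. Say that $y$ is *near* a wide term if it satisfies at least $(1/2+\sigma/4)m$ of the first $m$ such literals. By Hoeffding's inequality, a uniform string is near the term with probability at most $\beta$. A $q$-noisy copy of a string satisfying the term is near it with probability at least $1-\beta$.

Given $y$, start from $Y=\emptyset$. While $y$ is near some wide term, take the first such term and add the corresponding $m$ variables to $Y$. Successive steps examine disjoint variables. For uniform $y$, a union bound over sequences of terms shows that more than $r$ steps occur with probability at most
$$(s\beta)^{r+1}\le\beta^{(r+1)/2}\le e^{-\sigma^2AL/16}\le2^{-L}/6.$$
The $q$-noisy version of $Q$ is pointwise at most $2^{L-n}$. It therefore gives mass at least $1/6$ to strings on which the process stops within $r$ steps.

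These strings produce at most $(s+1)^r$ final sets. So we can fix a set $Y$ with $|Y|\le rm$ for which the test
$$\varphi(x)=\Pr[\text{a $q$-noisy copy of $x$ is near no wide term}]$$
satisfies $\|\varphi Q\|\ge(s+1)^{-r}/6$. This test has cost $1$, and $\varphi\le\beta$ on every wide term.

*Step 2: a short restriction.* Let $\theta=1/(8s(r+1)m)$. We choose literals $\ell_1,\ell_2,\dots$ one at a time. At any stage, let $R$ be the subcube on which all chosen literals are false, and let $Q_R=\varphi1_RQ$. A term is *alive* if it is narrow and contains no chosen literal. A literal is *active* if it is false on at least a $\theta$ fraction of the mass of $Q_R$. An active literal of an alive term never involves a variable fixed by $R$.

Suppose that at stage $j$ some alive term has at least $m$ active literals on $Y$. Let $\Lambda_j$ be a set of $m$ of them. We choose $\ell_j\in\Lambda_j$ so as not to increase the potential
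$$\Phi_j=\sum_{C\text{ alive after stage }j}\exp\Big(\frac1m\sum_{i\le j}|C\cap\Lambda_i|\Big).$$
This is possible because a uniform choice multiplies the contribution of $C$, in expectation, by $(1-\delta)e^\delta\le1$, where $\delta=|C\cap\Lambda_j|/m$. Hence $\Phi_j\le s$ throughout.

The set $\Lambda_j$ lies in a term that is alive after stage $j-1$, so
$$\sum_{i<j}|\Lambda_i\cap\Lambda_j|\le m\ln s.$$
There are at most $2rm$ literals on $Y$. After $t$ stages, Cauchy–Schwarz gives
$$(tm)^2\le2rm\sum_{i,j\le t}|\Lambda_i\cap\Lambda_j|\le2rm\cdot tm(1+2\ln s).$$
The process therefore ends after $t\le6L^{1/4}$ stages. At that point every alive term has fewer than $2m$ active literals in all.

Each stage keeps at least a $\theta$ fraction of the mass, so
$$M:=\|Q_R\|\ge\theta^t(s+1)^{-r}/6\ge\exp\big(-O(L^{1/4}(\lambda+\ln A))\big),$$
with an absolute implied constant. For large $A$ this gives $\beta\le M/4$.

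*Step 3: detecting one term.* Let $P_R=\varphi1_RP$ and $\psi_R=P_R-Q_R$. If $\|P_R\|$ differs from $M$ by at least $M/2$, then Lemma 7 applied to $\varphi$ and $1_R$ gives $\|N\psi\|\ge\sigma^tM/2$, and we are done.

Otherwise $M/2\le\|P_R\|\le3M/2$. The wide terms together carry at most $\beta$ of this mass, and narrow terms that are not alive carry none. So some alive term $C$ has $P_R(C)\ge M/(4s)$.

Let $C'$ be the conjunction of the active literals of $C$. A point of $C'$ in the support of $Q_R$ must falsify an inactive literal of $C$, and $C$ has at most $(r+1)m$ literals. Thus $Q_R(C')\le(r+1)m\theta M=M/(8s)$, and so $\psi_R(C')\ge M/(8s)$.

Let $v(x)$ count the literals of $C'$ that $x$ falsifies, and put $G(\zeta)=\sum_x\psi_R(x)\zeta^{v(x)}$. With $B=5M/2$, we have $|G|\le B$ on the unit disc and $G(0)\ge B/(20s)$.

Let $h=\lceil L^{1/4}\rceil$. As in [3], apply the maximum principle to $\prod_{l<h}G(\zeta e^{2\pi il/h})$. At some point of the unit circle this product has modulus at least $(B/(20s))^h$. One of the $h$ rotations of that point has argument $|\vartheta|\le\pi/h$, and the other factors have modulus at most $B$. Therefore
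$$|G(e^{i\vartheta})|\ge B(20s)^{-h}.$$
The variables of $R$ and $C'$ are disjoint, so $1_R\,e^{i\vartheta v}$ is a test of cost
$$\sigma^{-t}\exp\big(\pi^2m/(4\sigma^2h^2)\big)=\exp(O(L^{1/4}\lambda)).$$
Lemma 7, applied to this test and $\varphi$, completes the proof. □

**Theorem 9** *(a) Let $L=\log_2(1/\epsilon)\ge2$. If $f$ is an $s$-term DNF and $g$ is any Boolean function with $\mathrm{dist}(f,g)\ge\epsilon$, then*
$$\Delta(f,g)\ge\mathrm{dist}(f,g)\exp\big(-O(L^{1/4}\log(sL))\big).$$
*Consequently, $n\epsilon^{-2}\exp(O(L^{1/4}\log(sL)))$ noisy uniform examples suffice to PAC learn $s$-term DNF with constant confidence.*

*(b) CNF with $s$ clauses can be learned with accuracy $\eta$ from $\eta^{-2}\exp(O(n^{1/4}\log(sn)))$ noisy satisfying assignments.*

**Proof** For (a), apply Theorem 8 to $1_f-1_g$, scaled to have norm $1$.

For (b), let $f\neq g$ be satisfiable CNF formulas with $|f|\le|g|$. Then $U_g-U_f$ is nonnegative on the DNF $\neg f$ and nonpositive elsewhere. Theorem 8 with $L=n$ gives
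$$\|N(U_f-U_g)\|\ge\|U_f-U_g\|\exp\big(-O(n^{1/4}\log(sn))\big).$$
Both sample bounds follow by hypothesis selection. □

### 5.1 Decision Trees and Unions of Subcubes

The formulas of Theorem 4 differ on a set that cannot be written as a union of few subcubes. The next lemma shows that this is necessary. Its proof is the argument of De, Saks, and Tang [12], carried over from points to subcubes. For noise-free moment bounds on mixtures of subcubes, see Chen and Moitra [9].

We use the following approximation result [6, 17]. For an integer $r$ and $1\le a\le r$, there is a polynomial $h$ of degree $O(\sqrt{ra})$ with $h(0)=1$ and $|h(j)|\le e^{-a}$ for $j=1,\dots,r$.

**Lemma 10** *Let $C,C_1,\dots,C_s$ be subcubes and let $0<\eta\le1$. If $|\psi|\le\sum_jU_{C_j}$ and $|\psi(C)|\ge\eta$, then $\|N\psi\|\ge(\eta/s)^{O(1)}$.*

**Proof** Translate so that $C=\{x:x_I=0\}$, and sum out the variables outside $I$. This preserves the hypotheses and cannot increase $\|N\psi\|$. We may therefore assume $C=\{0\}$.

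Let $Y_j$ be the set of coordinates that $C_j$ does not fix to $0$. Put $a=\ln(8s/\eta)$ and $r=\lceil Aa\rceil$ for a large constant $A$. Call $j$ *small* if $|Y_j|\le r$, and *large* otherwise.

Let $\varphi(x)$ be the probability that a $q$-noisy copy of $x$ has at most $(1/2-\sigma/4)|Y_j|$ ones in $Y_j$ for every large $j$. Hoeffding's inequality gives $\varphi(0)\ge1/2$. It also gives $\mathbf E_{U_{C_j}}[\varphi]\le e^{-\sigma^2|Y_j|/8}$ for large $j$.

Take $h$ as above, with an integer degree bound $d=\Theta(\sqrt{ra})$. Then $d/r=O(A^{-1/2})$, so $d\le r$. Newton's formula gives $h(j)=\sum_{i\le d}h_i\binom ji$ with $|h_i|\le2^i$. Define $H(x)=\sum_Sh_{|S|}x^S$, where $S$ ranges over the empty set and the sets of size at most $d$ contained in some small $Y_j$. This is a test of cost $(s+1)2^r(2/\sigma)^d=(s/\eta)^{O(1)}$, and $H(0)=1$.

For small $j$, we have $H(x)=h(|x|)$ on $C_j$. For large $j$ and $x\in C_j$,
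$$|H(x)|\le(2e|Y_j|/d)^d\le e^{\sigma^2|Y_j|/16}.$$
In both cases $\sum_{x\ne0}U_{C_j}(x)\varphi(x)|H(x)|\le e^{-a}$. Hence $|\sum_x\psi\varphi H|\ge\eta/2-\eta/8$, and Lemma 7 applies. □

**Theorem 11** *(a) Decision trees $f,g$ with at most $s$ leaves satisfy $\Delta(f,g)\ge s^{-O(1)}\mathrm{dist}(f,g)$.*

*(b) DNF with $s$ terms can be learned with accuracy $\eta$ from $n(s/\eta)^{O(1)}$ noisy satisfying assignments.*

**Proof** For (a), assume $f\ne g$. The support of $1_f-1_g$ splits into at most $s^2$ subcubes on which this function is constant. Let $C$ be the largest of them, so that $2^{-n}|C|\ge\mathrm{dist}(f,g)/s^2$. Apply Lemma 10 to $(1_f-1_g)/|C|$ with $\eta=1$.

For (b), suppose that $|f|\le|g|$ and that $U_f$ and $U_g$ have statistical distance at least $\eta$. Then $\psi=U_f-U_g$ is nonnegative on $f$ and $\psi(f)\ge\eta$. So some term $C$ of $f$ has $\psi(C)\ge\eta/s$. Moreover, $|\psi|$ is at most the sum of the uniform distributions on the terms of $f$ and $g$. Lemma 10 and hypothesis selection give the bound. □
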